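# Parallel Imaging beyond Speedup Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel Imaging is a labeling problem that models Magnetic Resonance Image reconstruction. At speedup $R$, each receiver observes a nonnegative combination of $R$ strips of the image. One looks for integer intensities that minimize a least squares error plus a linear separation cost truncated at $M$. Nguyen and Tardos gave a constant factor approximation for speedup two. We show that, unless P = NP, no larger speedup has one.

We also locate the best ratio on general weighted graphs. Let $\kappa$ bound the condition numbers of the receiver matrices, and let $m=\min\{M,\kappa\}$ be large. For every fixed speedup we give a randomized $O(\log m)$ approximation. For every speedup of four or more we prove matching NP-hardness of $\Omega(\log m)$. For speedup three we prove NP-hardness of $\Omega(\log m/\log\log m)$. The lower bounds hold even without truncation, where speedup two is solvable by one minimum cut.

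## 1 Introduction

An MRI scanner can run $R$ times faster if it accepts an image in which $R$ strips lie on top of each other. Raj, Singh and Zabih [18] proposed to separate the strips by energy minimization. Nguyen and Tardos [16] named the resulting problem Parallel Imaging. For $R=2$ they gave a $(9+\epsilon)$-approximation, and an exact algorithm when the metric is not truncated. The purpose of the technique is to shorten the scan, so one would like such a guarantee at higher speedups. This paper shows how much of it survives.

**The Parallel Imaging Problem.** We are given a graph $G=(V,E)$ with weights $w_e\ge0$, and positive integers $L$ and $M$. A node stands for $R$ superimposed pixels, one from each strip. It has a vector of observations $o_v$ and a nonnegative matrix $H_v$, with $R$ columns and one row per receiver. A labeling gives each node a vector $x_v\in\{0,\dots,L\}^R$, and its cost is

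$$Q(x)=\sum_{v\in V}\|H_vx_v-o_v\|_2^2+\sum_{uv\in E}w_{uv}\,d(x_u,x_v),\qquad d(x,x')=\sum_{i=1}^R\min\{M,|x_i-x'_i|\}.$$

The two sums are the *assignment cost* and the *separation cost*. If $M\ge L$, then $d$ is the *linear metric*. As in [16], there are no edges between different strips, and the running time may be polynomial in $L$. We regard $R$ as fixed.

The *condition number* of an instance is the maximum over $v$ of the ratio of the largest to the smallest singular value of $H_v$. It is infinite if some $H_v$ has rank below $R$.

**Our results.** Consider the instances with truncation parameter $M$ and condition number at most $\kappa$, and put $m=\min\{M,\kappa\}$. If NP has no randomized polynomial time algorithms, the best approximation ratio behaves as follows as $m$ grows.

| Speedup | Best ratio | Source |
|---|---|---|
| $R\le2$ | constant | [10, 16] |
| $R=3$ | between $\Omega(\log m/\log\log m)$ and $O(\log m)$ | Theorems 1 and 3 |
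| fixed $R\ge4$ | $\Theta(\log m)$ | Theorems 1 and 3 |

Thus two is the last speedup with a constant factor in general, while well conditioned receivers give a constant factor at every fixed speedup.

The third strip matters for the following reason. Suppose a receiver measures $\xi_1x_1+\xi_2x_2+x_3$, where $\xi_1,\xi_2$ are tiny. The label $x_3$ can absorb the integer part of $\xi_1x_1+\xi_2x_2$ at almost no separation cost. A convex assignment cost then acts on $(x_1,x_2)$ as a *periodic* cost. We use periodic costs to write a hard problem into each of $K$ digits of a point in the plane. A solution of the hard problem gives a labeling of constant cost. If there is no solution, every labeling pays once for each digit.

**Note.** We do not close the $\log\log m$ gap at speedup three. The lower bounds are asymptotic, and they use integer labels, nonuniform edge weights and matrices that vary from node to node. They hold on weighted pixel grids with 8 neighbors. We make no claim for grids with 4 neighbors.

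**Related works.** Parallel Imaging is a special case of the Metric Labeling problem of Kleinberg and Tardos [13], which has an $O(\log k)$ approximation for $k$ labels [13, 7]. Nguyen and Tardos used this to get a ratio of $O(\log M)$, and their argument works at every fixed speedup. Our lower bound shows that this general method is optimal in terms of $M$ from speedup four on. The new part of our algorithm is the dependence on $\kappa$. Its treatment of truncation by random boxes follows [10, 5, 16].

For general Metric Labeling, Chuzhoy and Naor [6] ruled out constant factors. Hardness of $\Omega(\log k)$ follows from [12, 14] and the Unique Games Conjecture, a proof of which was announced in [17]. These reductions are free to choose the metric and the assignment costs. Here the metric is $\ell_1$ in fixed dimension and the costs are convex quadratics. Alexeev and Ward [1] proved hardness for inverse problems with a truncated quadratic prior, using a general measurement operator. The only hardness result that we use is Håstad's theorem on linear equations [11].

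Several ideas in the reduction have precedents. Our nodes are functions of a hidden assignment, as in the long code [2]. Charging the same edges at many scales also underlies the lower bounds for the earthmover distance in the plane [15, 8]. The successive correction of frequencies in Section 4 is a matrix form of a classical argument for lacunary sequences [9].

**Organization.** Section 2 gives the algorithm. Section 3 shows that the extra strips simulate certain nonconvex costs in the plane. Section 4 proves that labeling with these costs is hard. Throughout, $\|\cdot\|$ is the $\ell_1$ norm or the operator norm it induces, and $\langle z\rangle$ is the distance from $z$ to the nearest integer.

## 2 An Approximation in Terms of the Condition Number

Write $A_v(x)=\|H_vx-o_v\|_2^2$. For two distributions on a metric space, the earthmover distance $\mathrm{EM}$ is the least expected distance over all couplings. By duality, it is also the largest difference between the expectations of a 1-Lipschitz function. We use the following known rounding.

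**Fact 1** ([13, 7]; see also [4, 5]). *Given distributions $\nu_v$ on a metric space with $k\ge2$ points, one can jointly sample points $y_v\sim\nu_v$ in expected polynomial time, so that the expected distance between $y_u$ and $y_v$ is $O(\log k)\,\mathrm{EM}(\nu_u,\nu_v)$ for all $u,v$. For the uniform metric the factor is $2$.*

We first solve the linear program of [5]. It finds distributions $\mu_v$ on $\{0,\dots,L\}^R$ that minimize

$$\sum_v\mathbb E_{\mu_v}A_v+\sum_{e=uv}w_ed_e,\qquad d_e=\mathrm{EM}(\mu_u,\mu_v),$$

where the metric is $d$. Its value is at most the optimum.

**Removing the truncation.** Cut the label set into boxes by a uniformly shifted integer grid of side $M$. Inside a box, $d$ is the $\ell_1$ metric. Use Fact 1 with the uniform metric on boxes to pick a box $C_v$ for each node, with $\Pr[C_v=C]=\mu_v(C)$. Let $\nu_v=\mu_v|C_v$ be the conditional distribution. This preserves the expected assignment cost.

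Fix an edge $e=uv$ and an optimal coupling $(x,x')$ of $\mu_u,\mu_v$. For a given shift, let $\zeta$ be the probability that $x$ and $x'$ lie in different boxes. Then $\Pr[C_u\ne C_v]\le2\zeta$, and the average of $\zeta$ over shifts is at most $d_e/M$.

For a box $C$ of positive mass under both distributions, take a 1-Lipschitz function $h$ attaining $\mathrm{EM}(\mu_u|C,\mu_v|C)$. Normalize it to have mean zero under $\mu_v|C$, so that $|h|\le RM$ on $C$. Then

$$\begin{aligned}\mu_u(C)\,\mathrm{EM}(\mu_u|C,\mu_v|C)&=\mathbb E[h(x)1_{x\in C}-h(x')1_{x'\in C}]\\&\le\mathbb E[d(x,x')1_{x,x'\in C}]+RM\Pr[\text{exactly one of }x,x'\text{ is in }C].\end{aligned}$$

We have $\Pr[C_u=C_v=C]\le\mu_u(C)$. Summing over $C$ and averaging over shifts gives

$$\mathbb E\big[RM\cdot1_{C_u\ne C_v}+\mathrm{EM}(\nu_u,\nu_v)1_{C_u=C_v}\big]\le(4R+1)d_e.\tag{1}$$

It remains to round inside each box. If $\kappa\ge M$, we apply Fact 1 directly and lose a factor $O(R\log 2M)$. Assume now that $\kappa<M$.

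**Contracting toward the mean.** Let $\bar x_v$ be the mean of $\nu_v$, and choose an integer $T$ with $R\kappa\le T\le3R\kappa$. Define

$$\Phi_v(x)=\bar x_v+\min\Big\{1,\frac{T}{\|x-\bar x_v\|}\Big\}(x-\bar x_v).$$

Let $\nu'_v$ be the distribution of $\lfloor\Phi_v(x)+z\rfloor$, where $x\sim\nu_v$ and $z$ is uniform in $[0,1)^R$. It is supported on labels of $C_v$ within distance $T'=T+R$ of $\bar x_v$. A point of this support is determined by its residue modulo $6T'$. We apply Fact 1 to the residues, in the $\ell_1$ metric of the torus $(\mathbb Z/6T'\mathbb Z)^R$, and output the corresponding labels $y_v\sim\nu'_v$.

**Assignment cost.** By convexity, $A_v(\Phi_v(x))\le A_v(x)+A_v(\bar x_v)$. If $\|x-\bar x_v\|\le T$, then $\Phi_v(x)=x$ and taking the integer part changes nothing.

Otherwise, let $\sigma_{\max},\sigma_{\min}$ be the extreme singular values of $H_v$. The rounding errors in the coordinates are independent with mean zero, so they add at most $R\sigma_{\max}^2/4$ in expectation. In this case

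$$R\sigma_{\max}^2\le\sigma_{\min}^2T^2/R\le\|H_v(x-\bar x_v)\|_2^2.$$

Since $A_v(\bar x_v)+\mathbb E\|H_v(x-\bar x_v)\|_2^2=\mathbb E A_v(x)$, we get $\mathbb E A_v(y_v)\le2\,\mathbb E_{\nu_v}A_v$.

**Separation cost.** Suppose $C_u=C_v$, and put $\beta=\mathrm{EM}(\nu_u,\nu_v)$. Then $\|\bar x_u-\bar x_v\|\le\beta$. Radial projection onto a ball is 2-Lipschitz in every norm, so

$$\|\Phi_u(x)-\Phi_v(x')\|\le2\|x-x'\|+3\beta.$$

Rounding with a common $z$ preserves $\ell_1$ distances in expectation. Hence $\mathrm{EM}(\nu'_u,\nu'_v)\le5\beta$, and passing to residues does not increase this distance.

If $\|\bar x_u-\bar x_v\|\le T'$, then $\|y_u-y_v\|\le3T'$, so $\|y_u-y_v\|$ equals the distance in the torus. Its expectation is then $O(R\log T')\beta$. Otherwise $\|y_u-y_v\|\le3\|\bar x_u-\bar x_v\|\le3\beta$. Combining this with (1), we have proved the following.

**Theorem 1.** *For every fixed speedup $R$, Parallel Imaging has a randomized algorithm, with expected running time polynomial in $L$ and the input size, whose expected cost is $O\big(R^2\log(2R\min\{M,\kappa\})\big)$ times the optimum. The matrices $H_v$ may have entries of either sign.* □

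## 3 Extra Strips Simulate Tests in the Plane

We now turn to hardness. The reduction passes through a labeling problem in the plane.

**Planar instances.** A *planar instance* consists of a weighted graph, integers $2\le U\le B$, and a set of *tests*. The word refers to the labels, and the graph is arbitrary. A labeling $f$ maps the nodes to the real square $[-2U,2U]^2$.

A test has a node $v$, a weight $p>0$, a nonnegative rational vector $\xi$, a rational number $\varphi$ and a target set $\mathcal T$. It costs

$$p\cdot\operatorname{dist}(\xi\cdot f(v)-\varphi,\ \mathcal T).$$

The test is *periodic* if $\mathcal T=\mathbb Z$, and *punctured* if $\mathcal T=\mathbb Z\setminus\{0\}$. These are the only two kinds. We require $1/U\le\|\xi\|_\infty\le B$ and $|\varphi|\le B$, and the test weights must sum to at most $B$.

The cost of $f$ is the cost of the tests plus $S(f)=\sum_{uv}w_{uv}\|f(u)-f(v)\|$. A labeling is *central* if its labels are integer points of $[0,U]^2$.

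**The construction.** Let $D$ be $B^4$ times a large absolute integer constant, and let $L=4UD$. We use the linear metric. A label $x\in\{0,\dots,L\}^R$ represents the point

$$y(x)=(x_1,x_2)/D-(2U,2U).$$

Keep the graph and divide its weights by $D$. Give each of its nodes the assignment cost $\|x\|_2^2/(4L|V|)^2$.

Put $n=5B^2+1$, so that $|\xi\cdot y-\varphi|<n$ on the whole square. For each test define

$$b(x)=\begin{cases}n-x_3&\text{if the test is periodic,}\\ n^2-n-1-nx_3-(n+1)x_4&\text{if it is punctured.}\end{cases}$$

The second line uses Sylvester's Frobenius number of $n$ and $n+1$. We need two properties.

- *We always have $b(x)\in\mathcal T$.* In the punctured case, $b(x)=0$ would force $x_4\equiv-1\pmod n$. Then $(n+1)x_4\ge n^2-1$, which makes $b(x)$ negative.
- *Every $z\in\mathcal T$ with $|z|<n$ equals $b(x)$ for some $0\le x_3,x_4\le2n$.* In the punctured case, take $(x_3,x_4)=(z-1,n-1-z)$ if $z>0$, and $(n+z,-z-1)$ if $z<0$.

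For each test add a node $v'$, joined to $v$ by an edge of weight $p\|\xi\|_\infty/D$. Its assignment cost is

$$\lambda^2\big(\operatorname{res}(x)^2+\|x\|_2^2/(DL)^2\big),\qquad \operatorname{res}(x)=\xi\cdot y(x)-\varphi-b(x),$$

where $\lambda>0$ is rational and $pD\le\lambda^2\le4pD$. The function $\operatorname{res}$ is affine in $x$ with nonnegative coefficients. So the matrix of $v'$ consists of one nonnegative row and a multiple of the identity, and its condition number is $B^{O(1)}$.

**Theorem 2.** *Let a planar instance be given. Suppose that $R\ge4$, or that $R=3$ and all tests are periodic. The construction gives a Parallel Imaging instance with the linear metric and $R+1$ receivers, in which $L$ and the condition number are $B^{O(1)}$. Its optimum is at least the planar optimum minus $1$, and at most the cost of any central labeling plus $1$.*

*Proof.* Given a labeling $x$, put $f(v)=y(x_v)$. For each test, the first property gives

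$$\operatorname{dist}(\xi\cdot f(v)-\varphi,\mathcal T)\le|\operatorname{res}(x_{v'})|+\|\xi\|_\infty\|x_v-x_{v'}\|/D.$$

Since $|\operatorname{res}|\le D\operatorname{res}^2+1/D$, the cost of $f$ is at most $Q(x)+B/D$.

Conversely, let $f$ be central. Represent each $f(v)$ exactly, with all coordinates after the second equal to zero. The original nodes then have total assignment cost at most $1/8$.

For a test, let $z$ be the element of $\mathcal T$ nearest to $\xi\cdot f(v)-\varphi$, at distance $\alpha\le1$. Move $f(v)$ by $\alpha/\|\xi\|_\infty\le U$ along the coordinate in which $\xi$ is largest, to a point $y'$ with $\xi\cdot y'-\varphi=z$. This point is in the square, so $|z|<n$. Round $y'$ toward $f(v)$ to a point of $\frac1D\mathbb Z^2$, and let $x_{v'}$ represent it. Use the second property to make $b(x_{v'})=z$, and set the unused coordinates to zero.

Now $|\operatorname{res}(x_{v'})|\le B/D$. The edge $vv'$ costs at most $p\alpha+4pBn/D$, and the node $v'$ costs at most $4p(B^2+4)/D$. The total excess over the cost of $f$ is $1/8+O(B^4/D)\le1$. □

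## 4 The Problem with Speedup Three or More is Hard

We start from equations of the form $\alpha_1+\alpha_2+c=\alpha_3$ over the integers. Here $c\in\{0,1\}$, the variables are divided into three classes, and $\alpha_i$ belongs to class $i$. Equations may be repeated.

**Lemma 1.** *For every $\delta>0$ it is NP-hard to distinguish the following two cases.*

- *Yes: some assignment with values in $\{0,1,2,3\}$ violates at most a $\delta$ fraction of the equations.*
- *No: every integer assignment violates at least $1/27$ of the equations.*

*Proof.* By Håstad [11], given equations modulo 2 in three variables each, it is NP-hard to tell whether a $1-\delta$ fraction can be satisfied or at most $2/3$ can. Replace $\beta_1+\beta_2+\beta_3\equiv c$ by

$$\beta_1+\beta_2=\gamma_1,\qquad\gamma_1+\beta_3=\gamma_2,\qquad\gamma_3+\gamma_3+c=\gamma_2,$$

with new variables $\gamma_1,\gamma_2,\gamma_3$. Next give each variable $p$ a copy $p^i$ in each class $i$, and add two global variables $o^1,o^2$ in classes 1 and 2. Replace each equation $p+q+c=r$ by

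$$p^1+q^2+c=r^3,\qquad p^1+o^2=p^3,\qquad o^1+q^2=q^3.$$

Each parity equation has become nine equations. A Boolean assignment extends, with values in $\{0,\dots,3\}$ and $o^1=o^2=0$, to satisfy all nine for each parity equation that it satisfies. Conversely, if an integer assignment satisfies all nine, then the values $\beta_j^3-o^1-o^2$ satisfy the parity equation. □

### The construction of the graph

Let $K$ be an integer larger than a suitable absolute constant. Put $N=K^8$ for speedup three, and $N=10^4$ for higher speedups. Define

$$\Omega=\{0,1,2,3\}^{3K},\qquad q=2|\Omega|,\qquad\tau=Kq,\qquad s_k=\tau N^{2K-k}\ \ (1\le k\le K),\qquad U=4s_1.$$

We call $k$ a *level*. Level 1 has the largest scale.

**One digit.** A *position* at level $k$ is a triple $\pi=(e,i,t)$. It consists of an equation $e$, a *leg* $i\in\{1,2,3\}$ and a time $t\in\{0,\dots,s_k\}$. Write $\theta=t/s_k$, and let

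$$u_1=u_3=(1,0),\quad u_2=(0,1),\qquad r_1=(1,0),\quad r_2=(0,1),\quad r_3=(1,1).$$

If the variables of $e$ have values $a_1,a_2,a_3\in\{0,\dots,3\}$, the *digit* at $\pi$ is

$$g_\pi=(1-\theta)(a_1,a_2)+\theta a_iu_i.$$

The three legs of an equation start at the same digit. Leg $i$ ends at a digit that depends only on the variable $\alpha_i$.

Put $c_\pi=\theta c$ on leg 3, and $c_\pi=0$ on the other legs. Let $Z_\pi=(1-\theta)I+\theta u_ir_i^{\top}$. Note that $r_i\cdot u_i=1$. If the values satisfy $e$, then

$$g_\pi=Z_\pi(a_1,a_2)+(c_\pi,0)\qquad\text{and}\qquad r_i\cdot g_\pi-c_\pi\in\mathbb Z.\tag{2}$$

Also $\|Z_\pi\|\le1$. For $\theta<1$ we have $Z_\pi^{-1}=(I-\theta u_ir_i^\top)/(1-\theta)$, which has norm at most $2/(1-\theta)$.

**Nodes.** A *state* $\sigma$ consists of positions $\pi_1,\dots,\pi_K$, one for each level, and a *perturbation* $\eta:\Omega\to\{0,\dots,\tau-1\}^2$. We view $\eta$ also as a vector with $q$ entries. A random state is chosen uniformly. We abbreviate $g_{\pi_k},Z_{\pi_k},c_{\pi_k}$ to $g_k,Z_k,c_k$.

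For an assignment $a$ of values in $\{0,\dots,3\}$ to all variables, let $\omega\in\Omega$ list its values on the $K$ equations of $\sigma$. Define

$$P_\sigma(a)=\sum_{k=1}^Ks_kg_k+\eta(\omega).\tag{3}$$

This is an integer point of $[0,U]^2$. Since $\|g_j\|\le6$, the part below level $k$ satisfies

$$\Big\|\sum_{j>k}s_jg_j+\eta(\omega)\Big\|\le14s_k/N.\tag{4}$$

The nodes of our graph are the *functions* $P_\sigma$, so states that define the same function give the same node. We also include the functions obtained when entries of $\eta$ may equal $\tau$. For fixed $K$ the nodes can be listed in polynomial time, as each function depends on at most $3K$ variables. We write $f(\sigma)$ for $f(P_\sigma)$.

**Separation cost.** There are two kinds of edges.

- *Steps.* For a state $\sigma$ and an index $\iota\le q$, let $\sigma^\iota$ be obtained by adding 1 to entry $\iota$ of $\eta$. The step $(\sigma,\iota)$ joins $\sigma$ to $\sigma^\iota$ and has weight $\Pr[\sigma]$.
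- *Tethers.* Pick a random state and a random level $k$, and reset the time at level $k$ to $0$ or $s_k$ at random. Join this state to the one with the same positions and $\eta=0$. The weight is $1/\tau$ times the probability of these choices.

The *length* of an edge is the distance between the labels of its ends.

An assignment $a$ with values in $\{0,\dots,3\}$ defines the central labeling $f_a(P)=P(a)$. Of the $q$ steps at a state, two have length 1 under $f_a$ and the rest have length 0. Every tether has length at most $2\tau$. Hence

$$S(f_a)\le4.\tag{5}$$

**Walks.** Fix a level $k$, and fix every part of a state except the time at level $k$. This gives states $\sigma_0,\dots,\sigma_{s_k}$. Increasing the time by one adds to (3) the vector $\Delta(\omega)=a_iu_i-(a_1,a_2)$, whose entries are integers in $[-3,3]$. So adding $\Delta$ to the perturbation of $\sigma_t$ gives the same node as $\sigma_{t+1}$.

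Suppose that all entries of $\eta$ lie in $[3,\tau-4]$. The *walk* starts at $\sigma_0$. From each $\sigma_t$ with $t<s_k$, it changes $\eta$ to $\eta+\Delta$ along steps, treating the entries in a fixed order. It then passes to $\sigma_{t+1}$ without changing the node, and we call this passage a *tick*. For other $\eta$ the walk is empty, which happens with probability at most $6q/\tau=6/K$.

The point of the perturbation is that the walks of all levels are spread over the same steps. Precisely, for a random walk of level $k$, a function $F\ge0$ and a set of states $\mathcal B$,

$$\mathbb E\sum_{(\sigma,\iota)\text{ on the walk}}F(\sigma,\iota)\le6s_k\,\mathbb E_\sigma\sum_\iota F(\sigma,\iota),\tag{6}$$

$$\Pr[\text{the walk meets }\mathcal B]\le8qs_k\Pr[\sigma\in\mathcal B].\tag{7}$$

To see this, fix the positions of $\sigma_t$. Each state between $\sigma_t$ and the next tick is obtained by adding to $\eta$ a vector that does not depend on $\eta$, and this map is injective. There are at most $3q+1$ such states, counting $\sigma_t$, and each index $\iota$ is used at most three times. Summing over the $s_k+1\le2s_k$ times gives both bounds.

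### The analysis of the graph

The tests will force a label to have legible digits. We first show that this is enough.

A *prefix* of level $k$ is a sequence $\pi_1,\dots,\pi_{k-1}$. A *system of readers* declares at least half of the prefixes of each level to be *readable*. To each readable prefix of level $k$ it assigns a map $\Psi:\mathbb R^2\to\mathbb R^2$ with Lipschitz constant at most $2/s_k$. The *reading* of a point $y$ at level $k$ of a state $\sigma$ is

$$\rho_k(\sigma,y)=r_i\cdot\Psi(y)-c_k,$$

where $i$ is the leg of $\pi_k$. If the prefix is not readable, the reading is $0$. In both cases it depends only on $\pi_1,\dots,\pi_k$ and $y$, and it is $2/s_k$-Lipschitz in $y$.

Given a labeling $f$, a state $\sigma$ *violates* level $k$ if $\langle\rho_k(\sigma,f(\sigma))\rangle>1/20$. A walk of level $k$ is *clean* if it is empty or if both of the following hold.

1. None of its states violates a level $j<k$.
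2. At most $s_k/50$ of the states $\sigma_0,\dots,\sigma_{s_k}$ violate level $k$.

**Lemma 2.** *Suppose that the equations form a No instance, and fix a system of readers. Let $f$ be a labeling with $S(f)\le K$ such that, at every level, a random walk is clean with probability at least $0.999$. Then $S(f)\ge10^{-8}K$.*

*Proof.* For a step $(\sigma,\iota)$ of length $J$, define its *charge* at level $k$ by

$$\chi_k(\sigma,\iota)=\begin{cases}s_k&\text{if }J>s_k/40,\\ J&\text{if }J\le s_k/40\text{ and }k\text{ is the smallest level that }\sigma\text{ violates},\\0&\text{otherwise.}\end{cases}$$

The scales below $40J$ sum to at most $80J$, and the second case holds for at most one $k$. Thus

$$\sum_k\chi_k(\sigma,\iota)\le81J.\tag{8}$$

We show that each level receives a constant expected charge. Fix $k$. Call a walk of level $k$ *cheap* if its total charge $\chi_k$ is less than $s_k/100$. Call it *typical* if it is nonempty and clean, and the tethers at $\sigma_0$ and $\sigma_{s_k}$ both have length at most $s_k/24$.

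Since $S(f)\le K$, the lengths of these two tethers have expected sum at most $2K^2\tau$. So a walk fails to be typical with probability at most $6/K+0.001+48K^2N^{-K}\le1/500$.

*A cheap typical walk carries one integer.* Follow the level $k$ reading along the walk, interpolating linearly between consecutive states. We bound the distance that it travels in the set $Y=\{z:\langle z\rangle>1/10\}$.

The walk is cheap, so every step has $J\le s_k/40$ and changes the reading by at most $2J/s_k\le1/20$. A step $(\sigma,\iota)$ can therefore meet $Y$ only if $\sigma$ violates level $k$. By condition 1, its charge is then $J$. So the steps contribute at most $1/50$ in total.

A tick changes the reading by at most $1/s_k\le1/20$. It can meet $Y$ only if the state $\sigma_{t+1}$ at its end violates level $k$. By condition 2, the ticks also contribute at most $1/50$.

Some $\sigma_t$ does not violate level $k$, so its reading is within $1/20$ of an integer $n$. Hence every reading on the walk is within $1/10+1/25<1/6$ of $n$. The two tethers change the reading by at most $1/12$. So the readings at the two *unperturbed* end states differ from $n$ by less than $1/4$.

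*The integers define an assignment.* Fix the positions at all levels other than $k$, and suppose that the prefix is readable, with reader $\Psi$. For a variable $\alpha$ of class $i$, every leg that leads to $\alpha$ has the same unperturbed end node, namely

$$P_\alpha:\ a\mapsto\sum_{j\ne k}s_jg_j+s_k\,a(\alpha)\,u_i.$$

Let $a^*(\alpha)$ be an integer nearest to $r_i\cdot\Psi(f(P_\alpha))$.

Now take an equation $\alpha_1+\alpha_2+c=\alpha_3$ and a perturbation $\eta$. Suppose that the walks along all three legs are cheap and typical, and let $n_1,n_2,n_3$ be their integers. The three legs have the same unperturbed starting node, and $r_3=r_1+r_2$. Hence $|n_1+n_2-n_3|<3/4$, which means $n_1+n_2=n_3$. At the other ends we get

$$a^*(\alpha_1)=n_1,\qquad a^*(\alpha_2)=n_2,\qquad a^*(\alpha_3)=n_3+c.$$

So $a^*$ satisfies the equation.

*Counting.* With probability at least $1/54$, the prefix is readable and $a^*$ violates the random equation at level $k$. So with probability at least $1/54-3/500>1/100$, one of the three walks is not cheap. A random walk of level $k$ therefore has expected charge at least $s_k/30000$. By (6),

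$$\mathbb E_\sigma\sum_\iota\chi_k(\sigma,\iota)\ge\frac1{180000}.$$

Summing over $k$ and using (8), we obtain $81\,S(f)\ge K/180000$. □

### The tests for speedup three

Only periodic tests are available, so the readers must be affine. The reader of level $k$ has to map the much larger contributions of the earlier levels almost exactly to integers. Recall that $N=K^8$, and put $\delta=\gamma=K^{-4}$ and $\epsilon=4/(\gamma N)=4K^{-4}$.

**Readers.** Every prefix is readable. For a prefix of level $k$, start with

$$X_k=\frac1{s_k}\begin{pmatrix}1+2\epsilon&2\epsilon\\2\epsilon&1+2\epsilon\end{pmatrix}.$$

Call a position *regular* if $1-\theta\ge\gamma$. If the prefix has a position that is not regular, set $X=X_k$. Otherwise define, for $j=k-1,\dots,1$,

$$X_j=\operatorname{round}(s_jX_{j+1}Z_j)\,(s_jZ_j)^{-1},$$

where each entry is rounded to a nearest integer, and set $X=X_1$.

The rounding error has norm at most 1, so $\|X_j-X_{j+1}\|\le2/(\gamma s_j)$. Summing a geometric series gives $\|X-X_j\|\le\epsilon/s_j$ for all $j\le k$. So for a prefix of regular positions,

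$$s_jXZ_j\text{ is within }\epsilon\text{ of an integer matrix, in norm, for every }j<k.\tag{9}$$

For every prefix, $X$ is nonnegative and $\|s_kX-I\|\le5\epsilon$. The reader is

$$\Psi(y)=X\Big(y-\sum_{j<k}s_j(c_j,0)\Big).$$

**Tests.** For each state $\sigma$ and level $k$, place at the node $P_\sigma$ the periodic test of cost

$$K^2\Pr[\sigma]\cdot\langle\rho_k(\sigma,f(\sigma))\rangle.$$

Its vector $\xi=X^\top r_i$ is nonnegative and satisfies $1/(2s_k)\le\|\xi\|_\infty\le2/s_k$. Also $|\varphi|\le U$, and the total weight is $K^3$. So this is a planar instance with $B=U=2^{O(K\log K)}$.

**Lemma 3.** *In the Yes case this instance has a central labeling of cost $O(1)$. In the No case every labeling costs at least $10^{-8}K$.*

*Proof.* In the Yes case take $f_a$, for the promised assignment $a$. With probability at least $1-K(\delta+2\gamma)=1-O(K^{-3})$, a random state has only regular positions and only equations that $a$ satisfies. For such a state, (2) gives

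$$\Psi(P_\sigma(a))=\sum_{j<k}s_jXZ_jb_j+s_kXg_k+X\Big(\sum_{j>k}s_jg_j+\eta(\omega)\Big),$$

with $b_j\in\{0,\dots,3\}^2$. By (9), the first sum is within $6K\epsilon$ of $\mathbb Z^2$. The second term is within $30\epsilon$ of $g_k$. By (4), the third has norm at most $28/N$.

The second part of (2) now gives $\langle\rho_k\rangle=O(K^{-3})$. The remaining states contribute $O(K^{-3})$ to the expectation of $\langle\rho_k\rangle$. So the tests cost $K^2\cdot K\cdot O(K^{-3})=O(1)$, and (5) bounds the rest.

In the No case, let $f$ have cost at most $K$. We check the hypothesis of Lemma 2. Call a state *sharp* if $\langle\rho_j(\sigma,f(\sigma))\rangle\le1/40$ for all $j$. The cost of the tests shows that a random state fails to be sharp with probability at most $40/K$.

Consider a random walk of level $k$. By Markov's inequality, the probability that more than $s_k/50$ of the states $\sigma_t$ are not sharp is $O(1/K)$. By (6), the expected total length of the walk is at most $6s_kK$. So the length exceeds $Ns_k/80$ with probability $O(K/N)$.

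Suppose that the walk is nonempty and neither event occurs. Then condition 2 holds, and the walk contains a sharp state. For $j<k$, the function $\rho_j(\sigma,\cdot)$ is the same at all states of the walk. The level $j$ reading therefore varies by at most $(2/s_j)(Ns_k/80)\le1/40$, and condition 1 holds too. The walk is thus clean with probability $1-O(1/K)$, and Lemma 2 applies. □

### The tests for speedup four

Punctured tests can exclude single points. This lets us keep the ratio between consecutive scales constant. Recall that now $N=10^4$, and put $\delta=1/(KU^3)$.

**Readers.** The *centers* of a prefix of level $k$ are the points

$$\sum_{j<k}s_j\big(Z_jb_j+(c_j,0)\big),\qquad b_j\in\{0,\dots,3\}^2.$$

The prefix is readable if different sequences $(b_j)$ give centers at distance at least $40s_k$.

We check that at least half of the prefixes are readable. Fix the equations and legs, and fix a sequence of differences $d_l\in\{-3,\dots,3\}^2$, $l<k$, whose first nonzero term is $d_j$. If $t$ is the time at level $j$, then $s_jZ_jd_j=s_jd_j+tv$ for an integer vector $v$ that does not depend on $t$.

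- If $v=0$, then $\|\sum_ls_lZ_ld_l\|\ge s_j-12s_j/N>40s_k$.
- If $v\ne0$, then for any choice of the other times, at most $80s_k$ values of $t$ make this norm less than $40s_k$. This has probability at most $80N^{j-k}$.

There are at most $49^{k-j}$ sequences for each $j$. So a prefix fails to be readable with probability at most $80\sum_{h\ge1}(49/N)^h<1/2$.

For a readable prefix, put $\Psi(y)=(y-z)/s_k$ on the ball of radius $10s_k$ about each center $z$. Different balls are at least $20s_k$ apart, so $\Psi$ is $1/s_k$-Lipschitz on their union. Extend each coordinate to the plane with the same constant, by McShane's theorem. The result is $2/s_k$-Lipschitz.

The *list* $\Lambda_\sigma$ of a state consists of the values of the right side of (3), over all $\omega\in\Omega$ whose $K$ triples satisfy their equations. Suppose that $f(\sigma)$ is within distance 1 of $\Lambda_\sigma$. By (2) and (4), at each level $k$ it is within $14s_k/N+1\le s_k/20$ of a point $z+s_kg_k$. Here $z$ is a center, and $g_k$ is the digit of a satisfying triple. The second part of (2) gives

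$$\operatorname{dist}(f(\sigma),\Lambda_\sigma)\le1\quad\Longrightarrow\quad\sigma\text{ violates no level.}\tag{10}$$

**Tests.** For each state $\sigma$, place the following tests at $P_\sigma$, each of weight $p_\sigma=U^3\Pr[\sigma]$.

- Two periodic tests, with $\varphi=0$ and $\xi=(1,0)$ or $\xi=(0,1)$.
- For each integer point $z$ of $[-2U,2U]^2$ outside $\Lambda_\sigma$, a punctured test with $\xi=(1,5U)$ and $\varphi=\xi\cdot z$.

This is a planar instance with $B=U^6=2^{O(K)}$.

**Lemma 4.** *In the Yes case this instance has a central labeling of cost at most $5$. In the No case every labeling costs at least $10^{-8}K$.*

*Proof.* The map $z\mapsto(1,5U)\cdot z$ is injective on the integer points of the square. So an integer label pays nothing to the tests of $\sigma$ if it is in $\Lambda_\sigma$, and pays $p_\sigma$ otherwise. In the Yes case, $f_a(\sigma)\in\Lambda_\sigma$ with probability at least $1-K\delta$. The tests then cost at most $U^3K\delta=1$, and (5) bounds the rest.

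In the No case, let $f$ have cost at most $K$. Suppose that $\sigma$ violates some level. Let $z$ be an integer point nearest to $f(\sigma)$, at distance $\beta\le1$. By (10), $z\notin\Lambda_\sigma$. The two periodic tests and the punctured test of $z$ together cost at least

$$p_\sigma\big(\beta+\max\{0,1-5U\beta\}\big)\ge p_\sigma/(5U).$$

Hence a random state violates some level with probability at most $5K/U^2$. By (7), a random walk of level $k$ meets such a state with probability at most $40qs_kK/U^2\le10\tau/U<0.001$. All other walks are clean, and Lemma 2 applies. □

### The main theorem

**Theorem 3.** *There are absolute constants $c^*>0$ and $m_0$ with the following property. Fix integers $R\ge3$ and $M\ge m\ge m_0$. It is NP-hard to approximate Parallel Imaging with speedup $R$ and truncation parameter $M$ within a factor of*

$$c^*\frac{\log m}{\log\log m}\quad\text{if }R=3,\qquad\qquad c^*\log m\quad\text{if }R\ge4.$$

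*This holds for instances with $R+1$ receivers, condition number at most $m$ and $L\le m$, so that the metric is linear. The graph may be taken to be a pixel grid with 8 neighbors and nonnegative weights, and all entries of the matrices may be taken to be positive.*

*Proof.* For fixed $K$, apply Lemma 1 with the value of $\delta$ chosen above. Then apply Lemma 3 if $R=3$, or Lemma 4 if $R\ge4$, and finally Theorem 2. This is a polynomial time reduction. The optimum is $O(1)$ in the Yes case, and at least $10^{-8}K-1$ in the No case. Both $L$ and the condition number are $2^{O(K\log K)}$ if $R=3$, and $2^{O(K)}$ if $R\ge4$. All implied constants are absolute.

To pass to a grid, delete loops, merge parallel edges and number the nodes $1,\dots,n$. Take the pixels $(a,b)$ with $|a|,|b|\le4n$. Give node $v$ the pixels with $a-b=2v$ or $a+b=2v+1$. These sets are disjoint by parity. The pixel $(u+v,v-u)$ belongs to $u$, and its neighbor $(u+v+1,v-u)$ belongs to $v$. So any two sets touch, and the case $u=v$ shows that each set is connected.

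Give weight $K$ to the edges inside a set, weight $w_{uv}$ to one edge between the sets of $u$ and $v$, and weight zero to all other edges. Put $H_v$ and $o_v$ on one pixel of the set of $v$. Give every other pixel a tiny multiple of the identity and observation zero. A labeling that is not constant on some set costs at least $K$, so the gap is preserved.

Next add a sufficiently small positive number, of polynomial bit length, to every matrix entry. This changes the cost of each labeling by less than 1, and the condition number by a factor less than 2.

Finally, choose $K$ as large as possible so that the bounds on $L$ and on the condition number are at most $m$. Then $K=\Omega(\log m/\log\log m)$ if $R=3$, and $K=\Omega(\log m)$ if $R\ge4$. Since $L\le M$, truncation has no effect. □

## References

1. B. Alexeev and R. Ward: *On the complexity of Mumford–Shah type regularization, viewed as a relaxed sparsity constraint.* arXiv:1001.2952, 2010.
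2. M. Bellare, O. Goldreich and M. Sudan: *Free bits, PCPs, and nonapproximability: towards tight results.* SIAM J. Comput. 27, 1998.
3. Y. Benyamini and J. Lindenstrauss: *Geometric Nonlinear Functional Analysis, Vol. 1.* AMS, 2000. (For McShane's extension theorem.)
4. M. Charikar: *Similarity estimation techniques from rounding algorithms.* Proc. STOC 2002.
5. C. Chekuri, S. Khanna, J. Naor and L. Zosin: *A linear programming formulation and approximation algorithms for the metric labeling problem.* SIAM J. Discrete Math. 18, 2004.
6. J. Chuzhoy and J. Naor: *The hardness of metric labeling.* Proc. FOCS 2004.
7. J. Fakcharoenphol, S. Rao and K. Talwar: *A tight bound on approximating arbitrary metrics by tree metrics.* Proc. STOC 2003.
8. C. Gartland and M. Ostrovskii: *Lower estimates for $L_1$-distortion of transportation cost spaces.* arXiv:2602.14852, 2026.
9. C. Graham and K. Hare: *Interpolation and Sidon Sets for Compact Groups.* Springer, 2013.
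10. A. Gupta and É. Tardos: *A constant factor approximation algorithm for a class of classification problems.* Proc. STOC 2000.
11. J. Håstad: *Some optimal inapproximability results.* J. ACM 48, 2001.
12. H. Karloff, S. Khot, A. Mehta and Y. Rabani: *On earthmover distance, metric labeling, and 0-extension.* Proc. STOC 2006.
13. J. Kleinberg and É. Tardos: *Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields.* J. ACM 49, 2002.
14. R. Manokaran, J. Naor, P. Raghavendra and R. Schwartz: *SDP gaps and UGC hardness for multiway cut, 0-extension, and metric labeling.* Proc. STOC 2008.
15. A. Naor and G. Schechtman: *Planar earthmover is not in $L_1$.* SIAM J. Comput. 37, 2007.
16. T. Nguyen and É. Tardos: *Parallel Imaging Problem.* Proc. ESA 2008.
17. OpenAI: *The Unique Games Theorem.* Preprint, github.com/openai/math, 2026.
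18. A. Raj, G. Singh and R. Zabih: *MRF's for MRI's: Bayesian reconstruction of MR images via graph cuts.* Proc. CVPR 2006.
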